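# A Coarea Formula for Correlated Total Variation and Tensor Completion under Arbitrary Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor correlated total variation (TCTV) penalizes the singular values of gradient tensors. Its transformed-L1 version is the low-rank half of a recent dual total-variation model for exponential-family completion. Classical total variation obeys the coarea formula, which splits an image into level sets without changing the total cost. We ask whether TCTV admits a similar splitting into tensors of tubal rank one. For the convex penalty it does, with no loss. For every finite transformed-L1 parameter, we prove that the worst-case loss is a factor $(\frac12+o(1))\log m/\log\log m$, where $m$ is the shorter spatial side. From the lossless splitting we derive an oracle inequality for exponential-family tensor completion, valid for every sampling distribution and every transformed-L1 parameter. For square matrices with convex TCTV at most $V$, the squared error from $n$ samples is $\mathcal O(V/\sqrt n+1/n)$, with no dependence on the matrix size. A minimax lower bound shows that this is the best size-free rate, and that the nonconvex penalties admit no such rate in general.

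*Keywords.* Tensor completion, correlated total variation, coarea formula, transformed L1, distribution-free guarantee.

**Nomenclature**

| Symbol | Meaning |
|---|---|
| $m,\ M,\ N$ | $\min\{n_1,n_2\}$, $\max\{n_1,n_2\}$, $n_1n_2n_3$ |
| $D_k$ | $(n_k-1)\times n_k$ first-order difference matrix |
| $A,\ B$ | $(D_1^TD_1)^{1/2}$, $(D_2^TD_2)^{1/2}$ |
| $X^H,\ X^\dagger,\ \Vert X\Vert_*$ | Conjugate transpose, pseudoinverse, nuclear norm |
| $\mathcal X_L^{(z)}$ | $z$-th frontal slice of $\mathcal X\times_3L$ |
| $\mathbb B(\alpha)$ | Real tensors with all entries in $[-\alpha,\alpha]$ |

## I. Introduction

Images and videos are often both smooth and close to low rank. A popular way to use the two properties in tensor completion is to require that the *gradients* of the tensor be close to low rank. This paper determines what that requirement says about the tensor itself, and what follows for completion.

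### A. Notation and Problem Setup

Calligraphic letters denote real $n_1\times n_2\times n_3$ tensors, with $n_1,n_2\ge2$. Vector norms are Euclidean unless marked otherwise.

The unknown tensor is $\mathcal X^*\in\mathbb B(\alpha)$. We observe independent pairs $(w_t,Y_t)$, $t=1,\dots,n$. The index $w_t$ has distribution $\Pi$. Given $w_t$, the response $Y_t$ has density $h(y)\exp(xy-F(x))$ with $x=\mathcal X^*(w_t)$. We write
$$\|\mathcal X\|_\Pi^2=\sum_w\Pi(w)\mathcal X(w)^2,\qquad \|\mathcal X\|_n^2=\frac1n\sum_t\mathcal X(w_t)^2 .$$

### B. Related Work on Total-Variation Regularization

Anisotropic total variation (TV), a variant of the penalty of [2], satisfies the coarea formula [3]
$$\mathrm{TV}(\mathcal X)=\int_{\mathbb R}\mathrm{TV}(\mathbf 1\{\mathcal X>t\})\,dt .$$
Inequalities for TV can therefore be checked on indicators of sets.

Correlated TV [4], [5] replaces the $\ell_1$ norm of each gradient by a nuclear norm. It was applied to Poisson completion in [6]. Cao, Chen, Zhao, Li and Cichocki [1] apply the transformed-L1 (TL1) function, with parameter $a$, to both the singular values and the entries of the gradients. This gives penalties $\mathrm{TCTV}_a$ and $\mathrm{TATV}_a$, and the estimator
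$$\hat{\mathcal X}\in\arg\min_{\mathcal X\in\mathbb B(\alpha)}\ \frac1n\sum_t\big[F(\mathcal X(w_t))-Y_t\mathcal X(w_t)\big]+\lambda_g\mathrm{TCTV}_a(\mathcal X)+\lambda_h\mathrm{TATV}_a(\mathcal X).\tag{1}$$
Their error bound degrades as $\Pi$ moves away from the uniform distribution. It also contains a term of order $n_1n_2\log N/n$, and it deteriorates as $a\to0$.

### C. Motivation and Contribution

The usual justification of TCTV is that differencing changes the rank of a slice by at most one [5], [6]. This concerns exact rank, whereas (1) measures approximate rank. Moreover, the two gradients generally have different singular vectors. We therefore ask:

*Is every tensor a sum of tensors of tubal rank one whose $\mathrm{TCTV}_a$ costs add up to its own? If not, how much is lost?*

Our contributions are as follows.

- For $a=\infty$ nothing is lost (Theorem 1). The underlying algebra is known in operator-space theory, but appears not to have been connected with TV. It implies that TCTV dominates the max-norm.
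- For every $0<a<\infty$ the loss is unbounded, and we determine its asymptotics, including the leading constant (Theorem 2).
- We prove an oracle inequality for (1) with no assumption on $\Pi$, together with a minimax lower bound (Theorems 3 and 4). In the convex case the bound does not depend on the spatial resolution, even logarithmically.

Section II reviews related work and Section III gives definitions. Section IV treats the coarea formula, Section V treats completion, and Section VI concludes. The proofs are in the appendices.

## II. Related Works

### A. Simultaneous Low-Rank Decompositions

Pisier and Shlyakhtenko [8, Prop. 1.7] showed that one decomposition can be optimal for two Haagerup norms at once. In dual form, a bilinear form bounded by a sum of two products of Hilbertian seminorms splits into two correspondingly bounded forms. ElMursi [9] recalls this result and shows that it fails for three terms. Our Lemma 1 is a finite-dimensional primal version, proved with the balancing transformation of control theory [10].

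Ali and Nouy [11] study singular value decompositions and low-rank approximation in the Sobolev norm. Logarithmic growth of numerical rank is familiar for Sylvester equations [12]. Smooth rank-one terms are imposed directly in [7]. We know of no earlier estimate of the quantity in Theorem 2.

### B. Completion under General Sampling

The analyses of the nuclear norm in [13], [14] and of TL1 in [15], [1] need a lower bound on every sampling probability and an upper bound on the marginals. Without such assumptions, the max-norm bounds of [16], [17] require order $M$ samples, and the trace-norm bound of [18] requires order $M^{3/2}$. All these sample sizes grow with the matrix.

## III. Preliminaries

The transform $L$ is either a real orthogonal $n_3\times n_3$ matrix or the normalized discrete Fourier transform (DFT). We regularize modes 1 and 2, as in the synthetic experiments of [1]. Remarks 1 and 3 address the third mode.

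**Definition 1 (TL1 penalties [1]).** Let $\phi_a(x)=(1+a)x/(a+x)$ and $\phi_\infty(x)=x$. For a matrix $X$, set
$$\mathrm{ctv}_a(X)=\sum_i\phi_a(\sigma_i(D_1X))+\sum_i\phi_a(\sigma_i(XD_2^T)).$$
For a tensor, set
$$R_a(\mathcal X):=\mathrm{TCTV}_a(\mathcal X)=\frac12\sum_z\mathrm{ctv}_a(\mathcal X_L^{(z)}).$$
The penalty $\mathrm{TATV}_a(\mathcal X)$ is half the sum of $\phi_a(|g|)$ over the entries $g$ of the two gradient tensors.

In this definition, $D_1X$ and $XD_2^T$ may be replaced by $AX$ and $XB$, which have the same nonzero singular values. The eigenvalues of $A$ and $B$ are
$$2\sin\frac{\pi l}{2n_k},\qquad l=0,\dots,n_k-1,\tag{2}$$
with $k=1$ and $k=2$ respectively.

**Definition 2 (layers and coarea constant).** The tubal rank of $\mathcal X$ is $\max_z\operatorname{rank}\mathcal X_L^{(z)}$. A *layer* is a real tensor of tubal rank at most one. Define
$$R_a^{\rm lay}(\mathcal X)=\inf\Big\{\sum_iR_a(\mathcal X_i):\ \mathcal X=\sum_i\mathcal X_i\text{ is a finite sum of layers}\Big\},\qquad \kappa_a=\sup_{R_a(\mathcal X)>0}\frac{R_a^{\rm lay}(\mathcal X)}{R_a(\mathcal X)} .$$

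The penalty $R_a$ is subadditive by Proposition 1(a) in Appendix A, so $\kappa_a\ge1$.

## IV. The Coarea Formula

### A. Convex Regularization

**Theorem 1.** *A tensor $\mathcal X$ of tubal rank $r$ is a sum of $r$ layers $\mathcal X_i$ such that*
$$R_\infty(\mathcal X)=\sum_{i=1}^rR_\infty(\mathcal X_i).$$
*In particular, $\kappa_\infty=1$.*

*Proof.* See Appendix B.

For matrices, the theorem gives
$$\|D_1X\|_*+\|XD_2^T\|_*=\min_{X=\sum u_iv_i^T}\ \sum_i\big(\|D_1u_i\|\|v_i\|+\|u_i\|\|D_2v_i\|\big).$$
Inequalities for TCTV thus reduce to one-dimensional inequalities for the factors. We give one example. The max-norm $\|X\|_{\max}$ is the minimum, over factorizations $X=UW^H$, of the product of the largest row norms of $U$ and $W$. Let $X^\circ$ denote $X$ with its mean entry subtracted.

**Corollary 1.** *Every matrix satisfies*
$$\max_{i,j}|X^\circ_{ij}|\le\|X^\circ\|_{\max}\le14\sqrt{M/m}\ \mathrm{ctv}_\infty(X).$$

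*Proof.* See Appendix B.

**Remark 1.** Under the DFT, a periodic difference along mode 3 adds a term $\omega\|X\|_*$ to each transformed slice, with $\omega\ge0$ depending on the slice. Apply Lemma 1 with $\binom{A}{\omega I}$ in place of $A$. Since $\|Au\|+\omega\|u\|\le\sqrt2\,(\|Au\|^2+\omega^2\|u\|^2)^{1/2}$, Theorem 1 then holds up to a factor $\sqrt2$.

### B. Nonconvex Regularization

At the other endpoint, $a=0$, the penalty counts ranks. The inequality $\operatorname{rank}X\le1+\min\{\operatorname{rank}AX,\operatorname{rank}XB\}$ gives $\kappa_0\le3$. One might therefore expect $\kappa_a$ to be bounded in between. It is not.

**Theorem 2.** *For $0<a<\infty$, the constant $\kappa_a$ does not depend on $a$, and*
$$\kappa_a=\Big(\frac12+o(1)\Big)\frac{\log m}{\log\log m}\qquad(m\to\infty),$$
*uniformly in $M$, $n_3$ and $L$.*

*Proof.* See Appendix C.

**Remark 2.** In the extremal example, one gradient has rank one up to an error of vanishing nuclear norm, and the other gradient has vanishing nuclear norm. Nevertheless, the cost of the best decomposition into layers tends to infinity.

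The proof uses only that the penalty is concave, nondecreasing and bounded, and vanishes at zero with finite positive slope. The same asymptotics, with the same constant $1/2$, therefore hold for every such penalty, including capped $\ell_1$.

## V. Guaranteed Tensor Completion under Arbitrary Sampling

### A. Upper Bound Analysis

We keep the two noise assumptions of [1], with their labels. The sampling assumptions H2 and H3 of that paper are not needed.

**H1.** $F$ is twice differentiable, and $0<\underline\sigma^2\le F''\le\overline\sigma^2$ on $[-\alpha,\alpha]$.

**H4.** There is $\delta>0$ such that $\mathbb E\exp(|Y-F'(x)|/\delta)\le e$ whenever $Y$ has natural parameter $x\in[-\alpha,\alpha]$.

Let $\vartheta=\max_{z,z'}|L_{zz'}|$. For the DFT and the discrete cosine transform (DCT), $\vartheta\le\sqrt{2/n_3}$. Set
$$\lambda_\infty=\vartheta\sqrt{\frac{M\log(2n_3)}{m\,n}},\qquad \lambda_a=\frac a{1+a}\lambda_\infty+\frac{M\log(Nn)}{(1+a)n}\quad(0<a<\infty).$$

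**Theorem 3.** *Assume H1 and H4, and let $0<\eta<1$. There is a constant $C$, depending only on $\eta,\alpha,\underline\sigma,\overline\sigma,\delta$, with the following property. Let $\Pi$ be arbitrary, and let $0<a\le\infty$, $\lambda_g\ge C\lambda_a$ and $\lambda_h\ge0$. For each fixed $\mathcal X'\in\mathbb B(\alpha)$, with probability at least $1-\eta$, every global minimizer of (1) satisfies*
$$\|\hat{\mathcal X}-\mathcal X^*\|_\Pi^2\le C\Big(\|\mathcal X'-\mathcal X^*\|_\Pi^2+\lambda_gR_a(\mathcal X')+\lambda_h\mathrm{TATV}_a(\mathcal X')+\frac{n_3}n\Big).$$

*Proof.* See Appendix D.

**Remark 3.** The proof uses only the nonnegativity of $\mathrm{TATV}_a$. Further nonnegative penalties, such as mode-3 terms, may be added to (1). Each contributes its value at $\mathcal X'$ to the bound.

**Remark 4.** Suppose $M/m$ is bounded and $L$ is the DFT or DCT. Take $a=\infty$, $\lambda_g=C\lambda_\infty$ and $\lambda_h=0$. If $R_\infty(\mathcal X^*)\le V$, then
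$$\|\hat{\mathcal X}-\mathcal X^*\|_\Pi^2\lesssim V\sqrt{\frac{\log(2n_3)}{n\,n_3}}+\frac{n_3}n .\tag{3}$$
The radius $V$ need not grow with the resolution. For example, the $M\times M$ matrix with entries $\sum_lf_l(i/M)g_l(j/M)$ has
$$\mathrm{ctv}_\infty\le\sum_l\big(\|f_l'\|_\infty\|g_l\|_\infty+\|f_l\|_\infty\|g_l'\|_\infty\big)$$
for every $M$. Thus (3) can be informative even when almost all rows and columns are unobserved.

**Remark 5.** Let $\tilde r$ be the sum of the ranks of the transformed slices of $\mathcal X^*$, so that $R_a(\mathcal X^*)\le(1+a)\tilde r$. Take $\lambda_g=C\lambda_a$ and $\lambda_h=0$. For every $0<a\le M/(n\lambda_\infty)$, Theorem 3 gives the bound $\mathcal O\big((\tilde rM\log(Nn)+n_3)/n\big)$. There is no deterioration as $a\to0$.

### B. Lower Bound Analysis

Let $\mathbb K_a(V)=\{\mathcal X\in\mathbb B(\alpha):R_a(\mathcal X)\le V\}$. For $a=\infty$, read $a/(1+a)$ as $1$ and $1/(1+a)$ as $0$.

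**Theorem 4.** *Assume H1, and set*
$$\Xi=\frac{n_3}n+\min\Big\{\frac a{1+a}\frac V{\sqrt{nn_3}},\frac{Mn_3}n\Big\}+\frac{Mn_3}n\min\Big\{\Big\lfloor\frac V{(1+a)n_3}\Big\rfloor,m\Big\}.$$
*There are $c=c(\alpha,\overline\sigma)>0$ and a sampling distribution $\Pi$ such that*
$$\inf_{\hat{\mathcal X}}\ \sup_{\mathcal X^*\in\mathbb K_a(V)}\mathbb P\Big(\|\hat{\mathcal X}-\mathcal X^*\|_\Pi^2\ge c\min\{1,\Xi\}\Big)\ge\frac17 .$$

*Proof.* See Appendix E.

**Remark 6.** Suppose again that $M/m$ is bounded and $L$ is the DFT or DCT, and truncate all rates at $1$.

- Let $a=\infty$ and $V\sqrt n\le Mn_3^{3/2}$. Then (3) is the minimax rate under the least favorable $\Pi$, up to a factor $\sqrt{\log(2n_3)}$. For matrices, and for any bounded $n_3$, it is sharp up to constants.
- Let $a\le M\sqrt{n_3/n}$ and $n_3\le V/(1+a)\le mn_3$. Then both bounds equal $MV/((1+a)n)$ up to a logarithm. Dependence on the resolution is therefore unavoidable on these nonconvex balls.

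### C. Discussion on Proof Techniques

Following [19], the proof in [1] splits the noise along the null space of a difference operator. It treats one mode at a time, which produces the large null-space term and the factor $\|D_k^\dagger\|$.

Theorem 1 lets us treat both modes together. Each rank-one term has its own length scale, and its cost controls its norm for the Laplace kernel at that scale. The noise is then bounded by a Rademacher chaos indexed by the bandwidth, as in kernel learning [20]. A bisection argument from [21] handles the supremum over bandwidths without a logarithm. The passage from the sample to $\Pi$ uses offset symmetrization [22].

## VI. Conclusion

Convex TCTV has an exact coarea formula with layers of tubal rank one. Its TL1 versions have one only up to the sharp factor $(\frac12+o(1))\log m/\log\log m$. The exact formula yields completion guarantees under every sampling distribution.

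The guarantees concern global minimizers, and we make no claim that an algorithm finds them when $a<\infty$. It remains open whether the factor $\sqrt{\log(2n_3)}$ can be removed, and what the minimax rate is outside the ranges of Remark 6.

## Appendix A. Some Auxiliary Results

Throughout, $\varepsilon_t$ denote independent uniform signs.

**Proposition 1 (known results).**

(a) *(Rotfel'd; see [23].) If $f$ is concave and nondecreasing on $[0,\infty)$ with $f(0)=0$, then $X\mapsto\sum_if(\sigma_i(X))$ is subadditive.*

(b) *(Bonami; see [24].) For real $b_{tt'}$ and $p\ge2$,*
$$\Big\|\sum_{t<t'}b_{tt'}\varepsilon_t\varepsilon_{t'}\Big\|_{L^p}\le(p-1)\Big(\sum_{t<t'} b_{tt'}^2\Big)^{1/2}.$$

(c) *(Talagrand [25].) If $K\subset\mathbb R^n$ is convex, then $\mathbb E\exp(\operatorname{dist}(\varepsilon,K)^2/16)\le1/\mathbb P(\varepsilon\in K)$.*

(d) *(Contraction [26].) If $|f_t(\theta)-f_t(\theta')|\le|g_t(\theta)-g_t(\theta')|$ for all $t,\theta,\theta'$, then for any function $u$,*
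$$\mathbb E\sup_\theta\Big[u(\theta)+\sum_t\varepsilon_tf_t(\theta)\Big]\le\mathbb E\sup_\theta\Big[u(\theta)+\sum_t\varepsilon_tg_t(\theta)\Big].$$

(e) *(Assouad; see [27].) Let distributions be indexed by $\{0,1\}^K$, with neighbors at total variation distance at most $1/2$. Then every estimator of the index has expected Hamming error at least $K/4$ under one of them.*

**Lemma 1.** *Let $X$ have rank $r$, and let $A,B$ be any matrices of compatible sizes. There are rank-one matrices $X_1,\dots,X_r$ with sum $X$ such that*
$$\|AX\|_*=\sum_i\|AX_i\|_*,\qquad\|XB\|_*=\sum_i\|X_iB\|_* .$$
*They can be taken real if $A,B,X$ are real.*

*Proof.* Let $X=U_1\Sigma U_2^H$ be a compact SVD. Put
$$K_1=(\Sigma U_1^HA^HAU_1\Sigma)^{1/2},\qquad K_2=(\Sigma U_2^HBB^HU_2\Sigma)^{1/2}.$$
Then $\|AX\|_*=\operatorname{tr}K_1$ and $\|XB\|_*=\operatorname{tr}K_2$.

We first find an invertible $T$ for which $T^HK_1T$ and $T^{-1}\Sigma^{-1}K_2\Sigma^{-1}T^{-H}$ are both diagonal. Choose $T_0$ with $T_0^HK_1T_0=\operatorname{diag}(I,0)$. Partition $K=T_0^{-1}\Sigma^{-1}K_2\Sigma^{-1}T_0^{-H}$ accordingly, and let
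$$T_1=\begin{pmatrix}I&0\\K_{21}K_{11}^\dagger&I\end{pmatrix}.$$
Then $T_1^H\operatorname{diag}(I,0)T_1=\operatorname{diag}(I,0)$. Since $K\succeq0$, the matrix $T_1^{-1}KT_1^{-H}$ is block diagonal. A block-diagonal unitary $T_2$ diagonalizes it, and $T=T_0T_1T_2$ works.

Let $p_i$ and $q_i$ be the columns of $T$ and $T^{-H}$. The matrices $X_i=U_1\Sigma p_iq_i^HU_2^H$ sum to $X$. By the choice of $T$, the vector $K_1p_i$ is a nonnegative multiple of $q_i$, and $K_2\Sigma^{-1}q_i$ is a nonnegative multiple of $\Sigma p_i$. Hence
$$\|AX_i\|_*=\|K_1p_i\|\|q_i\|=q_i^HK_1p_i,\qquad \|X_iB\|_*=\|\Sigma p_i\|\|K_2\Sigma^{-1}q_i\|=p_i^H\Sigma K_2\Sigma^{-1}q_i .$$
Summing over $i$ gives $\operatorname{tr}K_1$ and $\operatorname{tr}K_2$. ∎

For fixed points $x_t\in[n_1]\times[n_2]$ and $\zeta\in\mathbb C^n$, define
$$W(\zeta)=\sup_{0\le\rho<1}\Big(\sum_{t,t'}\zeta_t\overline{\zeta_{t'}}\,\rho^{\|x_t-x_{t'}\|_1}\Big)^{1/2},$$
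with $0^0=1$. The next proof shows that each kernel is positive semidefinite, so $W$ is a seminorm.

**Lemma 2.** *Every complex $n_1\times n_2$ matrix satisfies*
$$\Big|\sum_t\zeta_tX^\circ(x_t)\Big|\le14\sqrt{M/m}\ \mathrm{ctv}_\infty(X)\,W(\zeta).$$

*Proof.* By Lemma 1 it suffices to treat $X=uv^T$. With $u^\circ,v^\circ$ the centered vectors,
$$X^\circ=u^\circ v^T+(u-u^\circ)(v^\circ)^T,$$
and each summand has $\mathrm{ctv}_\infty$ at most that of $X$. So it suffices to bound $|\sum_t\zeta_t(uv^T)(x_t)|$, with constant $7$, when $u,v\ne0$ and one of them has mean zero.

Set
$$h=\frac12\max\Big\{\frac{\|D_1u\|}{\|u\|},\frac{\|D_2v\|}{\|v\|}\Big\},\qquad\rho=1-h .$$
By (2), $1/M\le h\le1$. With $e_i$ the standard basis, define
$$g_1=e_1,\quad g_{i+1}=\rho g_i+\sqrt{1-\rho^2}\,e_{i+1},\qquad\tilde u_1=u_1,\quad\tilde u_{i+1}=\frac{u_{i+1}-\rho u_i}{\sqrt{1-\rho^2}},$$
and define $\tilde v$ likewise. Then $g_i^Tg_{i'}=\rho^{|i-i'|}$ and $u_i=g_i^T\tilde u$. Writing $x_t=(i_t,j_t)$, we obtain
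$$\Big|\sum_t\zeta_tu_{i_t}v_{j_t}\Big|\le\|\tilde u\|\|\tilde v\|\,\Big\|\sum_t\zeta_t\,g_{i_t}\otimes g_{j_t}\Big\|\le\|\tilde u\|\|\tilde v\|\,W(\zeta).$$

Telescoping gives $|u_1|^2\le|u_i|^2+2\|u\|\|D_1u\|$ for each $i$. Averaging over $i$ yields $|u_1|^2\le(1/n_1+4h)\|u\|^2$. Also $u_{i+1}-\rho u_i=(D_1u)_i+hu_i$ and $1-\rho^2\ge h$, so $\sum_{i\ge2}|\tilde u_i|^2\le9h\|u\|^2$. Thus $\|\tilde u\|^2\le(13h+1/n_1)\|u\|^2$, and similarly for $v$. Since $1/M\le h$,
$$\|\tilde u\|\|\tilde v\|\le14\sqrt{M/m}\;h\|u\|\|v\|\le7\sqrt{M/m}\ \mathrm{ctv}_\infty(uv^T).\tag{4}$$
∎

**Lemma 3.** *For $p\ge4$, $\ \big\|W((\varepsilon_t\zeta_t)_t)^2\big\|_{L^p}\le11p\sum_t|\zeta_t|^2$.*

*Proof.* List the pairs $t<t'$ in order of increasing distance $\|x_t-x_{t'}\|_1$. For the $l$-th pair, put $b_l=2\operatorname{Re}(\zeta_t\overline{\zeta_{t'}})$ and $\chi_l=\varepsilon_t\varepsilon_{t'}$. Let $S_j=\sum_{l\le j}b_l\chi_l$. The kernel weights lie in $[0,1]$ and are nonincreasing along the list. Abel summation therefore gives
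$$W((\varepsilon_t\zeta_t)_t)^2\le\sum_t|\zeta_t|^2+\max_j|S_j| .$$

We claim that $\|\max_j|S_j|\|_{L^p}\le7p\|b\|$ for every list of distinct pairs, and argue by induction on its length. Choose $l_0$ so that the terms before it and the terms after it each carry at most half of $\|b\|^2$. Let $S^-$ and $S^+$ be the largest absolute partial sums of these two sublists. Then $\max_j|S_j|\le|S_{l_0}|+\max\{S^-,S^+\}$. By Proposition 1(b) and induction, the $L^p$ norm is at most
$$p\|b\|\big(1+7\cdot2^{1/p-1/2}\big)\le7p\|b\| .$$
Finally, $\|b\|\le\sqrt2\sum_t|\zeta_t|^2$. ∎

## Appendix B. Proofs of Theorem 1 and Corollary 1

Apply Lemma 1 to each transformed slice, padding with zero terms to length $r$. For the DFT, choose conjugate decompositions on conjugate slices and real decompositions on self-conjugate slices. The $i$-th terms then form a real layer $\mathcal X_i$. Summing the identities of Lemma 1 over the slices proves Theorem 1.

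For Corollary 1, the first inequality is Cauchy–Schwarz. For the second, use the decomposition of $X^\circ$ in the proof of Lemma 2. The $g_i$ are unit vectors, so each term satisfies $\|uv^T\|_{\max}\le\|u\|_\infty\|v\|_\infty\le\|\tilde u\|\|\tilde v\|$. Now apply (4) and the triangle inequality. ∎

## Appendix C. Proof of Theorem 2

Let $\psi(x)=x/(1+x)$ and
$$\Psi(X)=\sum_i\psi(\sigma_i(AX))+\sum_i\psi(\sigma_i(XB)).$$
Since $\mathrm{ctv}_a(aX)=(1+a)\Psi(X)$, the constant $\kappa_a$ does not depend on $a$.

It suffices to treat matrices. The upper bound is applied slice by slice, as in Appendix B; its construction is real for real slices. For the lower bound, place the example in the first transformed slice and set the other slices to zero.

By transposition, assume $n_1=m$. Write $J=\log m$. For $\tau>0$ we will use
$$1\le(1+1/\tau)\psi(x)\ \text{ if }x>\tau,\qquad x\le(1+\tau)\psi(x)\ \text{ if }x\le\tau .\tag{5}$$

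### A. Upper Bound

**Lemma 4.** *Split the SVDs of the two gradients as $AX=G_1+S_1$ and $XB=G_2+S_2$. Put $k=\operatorname{rank}G_1+\operatorname{rank}G_2$ and $s=\|S_1\|_*+\|S_2\|_*$. For $q\ge2$, let $b=\lceil J/\log q\rceil$ and $E=\sqrt b+2\sqrt q$. Then*
$$X=Z+\sum_{j=1}^bY_j+Y',$$
*where $Z$ and each $Y_j$ have rank at most $k$, and*
$$\sum_j\|Y_jB\|_*\le Es,\qquad\|AY'\|_*+\|Y'B\|_*\le(1+2E)s .$$

*Proof.* Let $\theta_j=2q^{1/2-j}$. Let $P_j$ be the spectral projector of $A$ for $[\theta_j/\sqrt q,\theta_j\sqrt q)$, and let $Q_j$ be that of $B$ for $[0,\theta_j]$. By (2), these $b$ bands cover the positive spectrum of $A$.

We claim that for every matrix $S$,
$$\begin{aligned}\sum_j\|P_jSQ_j\|_*&\le\sqrt b\,\|S\|_*,\\ \sum_j\|A^\dagger P_jSQ_jB\|_*&\le2\sqrt q\,\|S\|_*,\\ \sum_j\|AP_jSB^\dagger(I-Q_j)\|_*&\le2\sqrt q\,\|S\|_* .\end{aligned}\tag{6}$$
It is enough to check $S=xy^H$. The first line is Cauchy–Schwarz, since $\sum_j\|P_jx\|^2\le\|x\|^2$. For the other two lines, note that
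$$\|A^\dagger P_jx\|\le\sqrt q\,\theta_j^{-1}\|P_jx\|,\qquad\|AP_jx\|\le\sqrt q\,\theta_j\|P_jx\| .$$
Summing a geometric series on each eigenspace of $B$ shows that both $\sum_j\theta_j^{-2}\|BQ_jy\|^2$ and $\sum_j\theta_j^2\|B^\dagger(I-Q_j)y\|^2$ are at most $\|y\|^2/(1-q^{-2})$. Cauchy–Schwarz now gives (6).

Let $Z$ be the projection of the columns of $X$ onto the column space of $G_2$. Then $ZB=G_2$ and $\operatorname{rank}Z\le\operatorname{rank}G_2$. The remainder $Y=X-Z$ satisfies
$$YB=S_2,\qquad AY=G+S_1,$$
where $G=G_1-AZ$ has rank at most $k$. Define $Y_j=A^\dagger P_jGQ_j$ and $Y'=Y-\sum_jY_j$.

Since $P_jY=A^\dagger P_j(G+S_1)$ and $Y(I-Q_j)=S_2B^\dagger(I-Q_j)$, we have
$$Y_jB=P_jS_2Q_j-A^\dagger P_jS_1Q_jB,\qquad AY'=\sum_jP_jS_1Q_j+\sum_jAP_jS_2B^\dagger(I-Q_j).$$
By (6), $\sum_j\|Y_jB\|_*\le Es$ and $\|AY'\|_*\le Es$. Finally, $Y'B=S_2-\sum_jY_jB$ has nuclear norm at most $(1+E)s$. ∎

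Apply Lemma 4 with $G_1,G_2$ containing the singular values greater than $\tau$. Split each of $Z$, $Y_j$ and $Y'$ into rank-one terms by Lemma 1. Since $\psi(x)\le\min\{1,x\}$, the total $\Psi$-cost of these terms is at most $2k$ for $Z$, at most $k+\|Y_jB\|_*$ for $Y_j$, and at most $(1+2E)s$ for $Y'$.

By (5), $k\le(1+1/\tau)\Psi(X)$ and $s\le(1+\tau)\Psi(X)$. Hence
$$\kappa_a\le(b+2)(1+1/\tau)+(1+3E)(1+\tau).$$
Take $\tau=\log J$ and $q=J^2/\tau^6$. Then $b=(1+o(1))J/(2\log J)$, and the second term is $\mathcal O(\tau\sqrt J+J/\tau^2)=o(b)$. This proves the upper bound.

### B. Lower Bound

For large $m$, set
$$q=J^2,\qquad b=\Big\lfloor\frac{\log(m/\pi)}{\log q}-\frac12\Big\rfloor,\qquad\tau=(\log J)^{1/4},\qquad\beta=\tau^2q^{-1/4}.$$
Consecutive positive eigenvalues in (2) have ratio at most $2$. The smallest is at most $\pi/m$, and the largest exceeds $1$. So for $1\le i,j\le b$ we can choose real orthonormal eigenvectors $Ae_i=\mu_ie_i$ and $Bf_j=\nu_jf_j$ with
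$$\tfrac12q^{-i}\le\mu_i\le q^{-i},\qquad\tfrac12q^{-j-1/2}\le\nu_j\le q^{-j-1/2}.$$
Put $\omega_{ij}=\sqrt{\nu_j/\mu_i}$ for $i\le j$, and $\omega_{ij}=\sqrt{\mu_i/\nu_j}$ for $i>j$. Then
$$\omega_{ij}\le\sqrt2\,q^{-|j-i+1/2|/2}.\tag{7}$$
The right side of (7) sums to at most $3q^{-1/4}$ over the values $j-i\ge0$, and likewise over the values $j-i<0$.

The example is
$$X=\beta\sum_{i\le j}\frac{e_if_j^T}{\sqrt{\mu_i\nu_j}} .$$
Its gradients are
$$XB=\beta\sum_{i\le j}\omega_{ij}e_if_j^T,\qquad AX=\beta\Big(\sum_i\sqrt{\mu_i}\,e_i\Big)\Big(\sum_j\frac{f_j}{\sqrt{\nu_j}}\Big)^T-\beta\sum_{i>j}\omega_{ij}e_if_j^T .$$
Proposition 1(a) and (7) give
$$\Psi(X)\le1+6b\beta q^{-1/4}=1+6b\tau^2/J=1+o(1).\tag{8}$$

Now let $X=\sum_lX_l$ be any decomposition into rank-one matrices, with total cost $T=\sum_l\Psi(X_l)$. Call $X_l$ *heavy* if $AX_l$ or $X_lB$ has norm greater than $\tau$. Let $r$ be the number of heavy terms, and let $Y$ be the sum of the others. By (5),
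$$r\le(1+1/\tau)T,\qquad\|AY\|_*+\|YB\|_*\le(1+\tau)T .$$

Define the $b\times b$ matrix $H_{ij}=\sqrt{\mu_i\nu_j}\,e_i^TYf_j$. Its entries equal $\omega_{ij}e_i^TAYf_j$ for $i\le j$, and $\omega_{ij}e_i^TYBf_j$ for $i>j$. Along any one diagonal, $\sum_i|e_i^TSf_{i+d}|\le\|S\|_*$ for every matrix $S$. Summing over diagonals with (7) gives
$$\|H\|_*\le\sum_{i,j}|H_{ij}|\le3q^{-1/4}(1+\tau)T .\tag{9}$$

Let $\Theta=(\mathbf 1\{i\le j\})_{i,j\le b}$. The matrix $\beta\Theta-H$ comes from the heavy terms, so it has rank at most $r$. Thus $H$ agrees with $\beta\Theta$ on a subspace of dimension at least $b-r$. The inverse of $\Theta$ is bidiagonal with entries $\pm1$, so its spectral norm is at most $2$. Therefore $\|H\|_*\ge(b-r)\beta/2$. Together with (9), this gives
$$b\le\Big(1+\frac1\tau+\frac{6(1+\tau)}{\tau^2}\Big)T=(1+o(1))\,T .$$
Since $b=(1+o(1))J/(2\log J)$, comparison with (8) proves the lower bound. ∎

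## Appendix D. Proof of Theorem 3

In the next two lemmas, the indices $w_t=(x_t,z_t)$ are fixed. The variables $\xi_t$ are independent and centered, with $\mathbb Ee^{|\xi_t|/\delta}\le e$. In particular, $\mathbb E\xi_t^2\le2e\delta^2$. Write $\langle\xi,\mathcal H\rangle_n=n^{-1}\sum_t\xi_t\mathcal H(w_t)$.

**Lemma 5.** *With probability at least $1-\eta$, every tensor $\mathcal H$ satisfies*
$$\langle\xi,\mathcal H\rangle_n\le\frac{C\delta}\eta\Big(\sqrt{\frac{n_3}n}\,\|\mathcal H\|_n+\lambda_\infty R_\infty(\mathcal H)\Big),$$
*where $C$ is an absolute constant.*

*Proof.* Consider the seminorm $W_*(\xi)=\max_zW\big((\xi_t\overline{L_{zz_t}})_t\big)$. Symmetrization and Lemma 3 with $p=4+\log n_3$ give
$$\mathbb EW_*(\xi)\le2\Big(11p\,n_3^{1/p}\vartheta^2\sum_t\mathbb E\xi_t^2\Big)^{1/2}\le C\delta\vartheta\sqrt{n\log(2n_3)} .\tag{10}$$

Let $P$ replace each $\xi_t$ by the average over the samples in the same frontal slice. This is an orthogonal projector of rank at most $n_3$, so $\mathbb E\|P\xi\|^2\le2e\delta^2n_3$. Moreover, $P\xi$ is an average of permutations of $\xi$, and (10) holds for each permutation. Hence (10) also holds for $P\xi$.

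Let $\mathcal H^\circ$ be $\mathcal H$ with the mean of each frontal slice subtracted. This operation commutes with the transform. The vector $\xi-P\xi$ sums to zero on each frontal slice, so
$$\langle\xi,\mathcal H\rangle_n=\langle P\xi,\mathcal H\rangle_n+\langle\xi-P\xi,\mathcal H^\circ\rangle_n .$$
Write $\mathcal H^\circ(w_t)=\sum_z\overline{L_{zz_t}}\,(\mathcal H_L^{(z)})^\circ(x_t)$ and apply Lemma 2 to each slice. This gives
$$\langle\xi,\mathcal H\rangle_n\le\frac{\|P\xi\|}{\sqrt n}\|\mathcal H\|_n+\frac{28}n\sqrt{M/m}\ W_*(\xi-P\xi)\,R_\infty(\mathcal H).$$
Markov's inequality finishes the proof. ∎

**Lemma 6.** *For $c>0$ and $0<\eta<1$, there is $C=C(c,\eta,\alpha,\delta)$ such that the following holds for each $0<a\le\infty$. With probability at least $1-\eta$,*
$$\langle\xi,\Delta\rangle_n\le c\|\Delta\|_n^2+C\lambda_aR_a(\Delta)+Cn_3/n\qquad\text{for all }\Delta\in\mathbb B(2\alpha).\tag{11}$$

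*Proof.* By Lemma 5, with probability at least $1-\eta/2$,
$$\langle\xi,\mathcal H\rangle_n\le\frac c8\|\mathcal H\|_n^2+2C_1\lambda_\infty R_\infty(\mathcal H)+C_1n_3/n\qquad\text{for all }\mathcal H.\tag{12}$$
This settles $a=\infty$.

Let $a<\infty$, and consider the singular values of all transformed slices of both gradients of $\Delta$. Let $k(\Delta)$ count those greater than $a$, and let $s(\Delta)$ be the sum of the others. Put $\Lambda=M\log(Nn)$. Since $\phi_a(x)\ge\frac{1+a}2\min\{1,x/a\}$,
$$\lambda_\infty s(\Delta)+k(\Delta)\Lambda/n\le4\lambda_aR_a(\Delta).\tag{13}$$

*Step 1: cells.* Each of the $k(\Delta)$ large SVD terms is a rank-one matrix of norm at most $4\alpha\sqrt N$, labelled by a mode and a slice. Let $\gamma=1/(nn_3)$, so that $\lambda_\infty\gamma\le M/n$. Covering the two factors of a rank-one matrix gives a $\gamma$-net $\mathcal N$ of these labelled matrices in nuclear norm, with $\log|\mathcal N|\le C\Lambda$.

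Assign to each $\Delta$ a list of $k(\Delta)$ net points approximating its large terms. Call the set of tensors with a given list a *cell*. If $\Delta$ and $\Delta'$ lie in a cell whose list has length $k$, then
$$2R_\infty(\Delta-\Delta')\le s(\Delta)+s(\Delta')+2k\gamma .\tag{14}$$
Put $Q(\Delta)=\frac c2\|\Delta\|_n^2+C_1\lambda_\infty s(\Delta)$. In each nonempty cell, fix a representative $\Delta'$ that minimizes $Q$ to within $1/n$. The representatives do not depend on $\xi$.

*Step 2: representatives.* Expanding the exponential gives $\mathbb Ee^{u\xi_t}\le\exp(eu^2\delta^2)$ for $|u|\le1/\delta$. So for a fixed $\Delta'\in\mathbb B(2\alpha)$ and $y>0$, Chernoff's bound yields
$$\mathbb P\Big(\langle\xi,\Delta'\rangle_n>\frac c4\|\Delta'\|_n^2+\frac{Cy}n\Big)\le e^{-y}.$$
For lists of length $k$, take $y=k\log(2|\mathcal N|)+\log(4/\eta)$. By a union bound, with probability at least $1-\eta/2$, all representatives satisfy
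$$\langle\xi,\Delta'\rangle_n\le\frac c4\|\Delta'\|_n^2+C(k\Lambda+1)/n .\tag{15}$$

*Step 3: general tensors.* Given $\Delta$ with representative $\Delta'$, apply (12) and (14) to $\Delta-\Delta'$, and add (15). We obtain
$$\langle\xi,\Delta\rangle_n\le Q(\Delta)+Q(\Delta')+C(k\Lambda+n_3)/n .$$
Since $Q(\Delta')\le Q(\Delta)+1/n$, inequality (13) gives (11). ∎

**Lemma 7.** *Let $w_1,\dots,w_n$ be drawn independently from $\Pi$. There is $C=C(\eta,\alpha)$ such that, with probability at least $1-\eta$,*
$$\|\Delta\|_\Pi^2\le3\|\Delta\|_n^2+C\lambda_aR_a(\Delta)+Cn_3/n\qquad\text{for all }\Delta\in\mathbb B(2\alpha).$$

*Proof.* Let $\Gamma(\Delta)=C_2\lambda_aR_a(\Delta)$, with $C_2$ to be chosen, and set
$$Z=\sup_{\Delta\in\mathbb B(2\alpha)}\big[\|\Delta\|_\Pi^2-3\|\Delta\|_n^2-2\Gamma(\Delta)\big]\ge0 .$$
Introduce an independent copy of the sample and use the identity $x-3y=2(x-y)-(x+y)$. Randomly exchanging the two samples gives
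$$\mathbb EZ\le2\,\mathbb E\sup_\Delta\Big[\frac2n\sum_t\varepsilon_t\Delta(w_t)^2-\|\Delta\|_n^2-\Gamma(\Delta)\Big].$$
The square is $4\alpha$-Lipschitz on $[-2\alpha,2\alpha]$. By Proposition 1(d),
$$\mathbb EZ\le2\,\mathbb E\sup_\Delta\big[8\alpha\langle\varepsilon,\Delta\rangle_n-\|\Delta\|_n^2-\Gamma(\Delta)\big].$$

Condition on the sample, and apply Lemma 6 to $\varepsilon$ with $c=1/(16\alpha)$ and failure probability $1/2$. The vectors satisfying (11) form a closed convex set $K$ with $\mathbb P(\varepsilon\in K)\ge1/2$. Projecting $\varepsilon$ onto $K$ shows that, for all $\Delta$,
$$\langle\varepsilon,\Delta\rangle_n\le2c\|\Delta\|_n^2+C\lambda_aR_a(\Delta)+\frac{Cn_3}n+\frac{\operatorname{dist}(\varepsilon,K)^2}{4cn} .$$
By Proposition 1(c), $\mathbb E\operatorname{dist}(\varepsilon,K)^2\le16\log2$. Taking $C_2=8\alpha C$ gives $\mathbb EZ\le C'n_3/n$. Apply Markov's inequality. ∎

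*Proof of Theorem 3.* Put $\xi_t=Y_t-F'(\mathcal X^*(w_t))$ and $\Delta=\hat{\mathcal X}-\mathcal X'$. Let $\mathrm{pen}$ denote the whole penalty in (1). Comparing the objective at $\hat{\mathcal X}$ and $\mathcal X'$ and using H1, we get
$$\frac{\underline\sigma^2}2\|\hat{\mathcal X}-\mathcal X^*\|_n^2+\lambda_gR_a(\hat{\mathcal X})\le\frac{\overline\sigma^2}2\|\mathcal X'-\mathcal X^*\|_n^2+\langle\xi,\Delta\rangle_n+\mathrm{pen}(\mathcal X').$$
We also have
$$\|\hat{\mathcal X}-\mathcal X^*\|_n^2\ge\tfrac12\|\Delta\|_n^2-\|\mathcal X'-\mathcal X^*\|_n^2,\qquad R_a(\hat{\mathcal X})\ge R_a(\Delta)-R_a(\mathcal X').$$
Apply Lemma 6 conditionally on the indices, with $c=\underline\sigma^2/8$. If $\lambda_g/\lambda_a$ exceeds twice the constant of that lemma, then
$$\frac{\underline\sigma^2}8\|\Delta\|_n^2+\frac{\lambda_g}2R_a(\Delta)\le\overline\sigma^2\|\mathcal X'-\mathcal X^*\|_n^2+2\,\mathrm{pen}(\mathcal X')+\frac{Cn_3}n .$$
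By Lemma 7, $\|\Delta\|_\Pi^2$ is at most a constant times the right side. By Markov's inequality, $\|\mathcal X'-\mathcal X^*\|_n^2\le(3/\eta)\|\mathcal X'-\mathcal X^*\|_\Pi^2$. Each of these three steps is allowed failure probability $\eta/3$. The triangle inequality completes the proof. ∎

## Appendix E. Proof of Theorem 4

Let $\Pi$ be uniform on $K$ entries, and put
$$\beta=c_0\sqrt{\min\{1,K/n\}},\qquad c_0=\min\{\alpha,1/\overline\sigma,1/2\}.$$
Suppose that every pattern in $\{0,\beta\}^K$ on these entries extends to a member of $\mathbb K_a(V)$.

By H1, the sample distributions of neighboring patterns have Kullback–Leibler divergence at most $n\overline\sigma^2\beta^2/(2K)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Round an arbitrary estimator to the nearest pattern. By Proposition 1(e), its expected Hamming error is at least $K/4$ for some pattern. The Hamming error is then at least $K/8$ with probability at least $1/7$. On that event, the squared error is at least $\beta^2/32$.

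It remains to choose the entries. By transposition, assume $n_1=M$.

1. Take the $K=n_3$ entries of one tube, and extend each pattern to be constant on each frontal slice. Then $R_a=0$.

2. Take $K=\big\lfloor\min\{n,\ Mn_3,\ \frac a{1+a}V\sqrt{n/n_3}\}\big\rfloor$ entries of the first lateral slice, and extend by zero. If $K=0$, the second term of $\Xi$ is below $1/n$ and is covered by the first construction. Otherwise, each transformed slice has rank at most one, so
$$R_a(\mathcal X)\le\frac{1+a}a\cdot2\sqrt{n_3}\,\|\mathcal X\|_F\le\frac{1+a}a\cdot2c_0K\sqrt{n_3/n}\le V .$$

3. Let $k=\min\{\lfloor V/((1+a)n_3)\rfloor,m\}$. If $k\ge1$, take all $K=kMn_3$ entries of the first $k$ lateral slices, and extend by zero. Then $R_a(\mathcal X)\le(1+a)kn_3\le V$.

The construction with the largest $K$ has $\min\{1,K/n\}\ge\frac16\min\{1,\Xi\}$, which proves the theorem. ∎
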